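# The Signed Barzilai–Borwein-Like Stepsize for Symmetric Linear Systems: Divergence on an Open Set and Two Convergent Variants

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai, Al-Baali and Yang proposed the gradient stepsize $\operatorname{sign}(s^Ty)\|s\|/\|y\|$ for symmetric indefinite linear systems and asked whether it always converges. We show that it does not. In every dimension $n\ge4$ it diverges geometrically on an open set of (very ill-conditioned) problems and starting points, and it never observes negative curvature there. We then give two deterministic variants that converge from every starting point on every nonsingular symmetric system. The first changes only the sign and has a dimension-free complexity of order $\kappa^2$, up to logarithms, where $\kappa$ is the condition number. The second applies the same formula cyclically to higher differences of the iterates. At every iteration it satisfies the min-max polynomial bound of MINRES on a small relative neighbourhood of the spectrum, up to a dimension-free factor. Given a rough estimate of $\log\kappa$, its complexity is optimal up to logarithms. All results assume exact arithmetic.

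**Keywords** Barzilai–Borwein method • Symmetric indefinite system • Divergence • R-linear convergence • Condition number

## 1 Introduction

Consider the linear system

$$Ax=b,\tag{1}$$

where $A\in R^{n\times n}$ is symmetric and nonsingular. Let $\mu$ and $L$ be the smallest and largest moduli of its eigenvalues, and let $\kappa=L/\mu$. With $g_k=Ax_k-b$, the gradient method reads

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_{k+1}=(I-\alpha_kA)g_k.\tag{2}$$

Put $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. Dai, Al-Baali and Yang [4] studied the geometric mean of the two stepsizes of Barzilai and Borwein (BB) [2],

$$a_k=\frac{\|s_{k-1}\|}{\|y_{k-1}\|}=\frac{\|g_{k-1}\|}{\|Ag_{k-1}\|}\in\Big[\frac1L,\frac1\mu\Big].\tag{3}$$

For indefinite $A$ they proposed

$$\alpha_k=\operatorname{sign}(s_{k-1}^Ty_{k-1})\,a_k,\qquad \operatorname{sign}(0)=1,\tag{4}$$

started with the steepest descent stepsize $\alpha_1=g_1^Tg_1/g_1^TAg_1$. We call this method (4). It was clearly faster than both BB methods in their tests. They asked whether it converges for general symmetric systems, noting that their experiments pointed to a positive answer. They also asked whether more efficient stepsizes exist for such systems.

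Much is known when $A$ is positive definite. The BB method converges (Raydan [11]), and does so R-linearly (Dai and Liao [6]). Yang and Yuan [14] showed that its worst asymptotic factor is exactly $(\kappa-1)/(\kappa+1)$. Li, Jiang and Hong [10] found, with computer assistance, an attracting cycle on which the convergence is only linear. The convergence proofs use the fact that every step reduces the gradient component of the smallest eigenvalue, which fails for indefinite $A$.

Faster stepsizes can be built from an enclosure of the spectrum. Examples are the Leja points of Reichel [12], their adaptive use for indefinite systems by Calvetti and Reichel [3], and the asymptotically optimal method of Zhigljavsky et al. [15] for definite systems. These methods are given such an enclosure or maintain an estimate of it.

The main purpose of this paper is to answer the two questions of [4].

* Method (4) diverges on an open set of data in every dimension $n\ge4$ (Theorem 2.3). The set that we construct consists of very ill-conditioned problems.
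* The fault lies in the sign. Keeping the modulus (3) and occasionally reversing the sign gives R-linear convergence for all nonsingular symmetric $A$ and all $x_1$ (Theorem 3.1).
* A cyclic form of (4), which passes only one number from a cycle to the next, nearly attains the min-max bound of MINRES (Theorem 3.4). With a suitable tolerance, its complexity is of order $\kappa$ in general and $\sqrt\kappa$ for definite $A$, up to logarithms (Corollary 3.5).

Section 2 proves the divergence result, Section 3 treats the two variants, and Section 4 concludes. Throughout, $g^{(i)}$ is the component of $g$ in an orthonormal eigenbasis of $A$, with eigenvalue $\lambda_i$. An iteration stops if it reaches $g_k=0$.

## 2 Analysis of Method (4) for Solving (1)

### 2.1 Some Basic Analysis

We start with $A=\operatorname{diag}(-1,7)$ and the ratio $r=|g^{(1)}/g^{(2)}|$. If $0<r<\sqrt7$, then $g^TAg>0$, and the stepsize (4) computed from $g$ is $\beta(r)$ below. A step of this size multiplies the ratio by $h(r)$, where

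$$\beta(r)=\sqrt{\frac{1+r^2}{49+r^2}},\qquad h(r)=\frac{1+\beta(r)}{7\beta(r)-1}.$$

At $r=\sqrt5$ we have $\beta=1/3$ and $h=1$, and the gradient norm grows by $4/3$ per step. At this point

$$\frac{d\log h}{d\log r}=\Big(\frac14-\frac74\Big)\Big(\frac56-\frac5{54}\Big)=-\frac{10}9 .$$

The linearized recurrence for $\log r_k$ is therefore $z_{k+1}=z_k-\frac{10}9z_{k-1}$, so this divergent orbit is unstable.

The instability comes from the delay in (4), and it disappears if the iteration is suitably interrupted. Let $\Phi_j(r)=rh(r)^j$ and $\Phi=\Phi_1\circ\Phi_2$. Then

$$\Phi(\sqrt5)=\sqrt5,\qquad \Phi'(\sqrt5)=\Big(1-\frac{10}9\Big)\Big(1-\frac{20}9\Big)=\frac{11}{81}.$$

Hence we can fix a compact interval $J$, with $\sqrt5$ in its interior, such that

$$\Phi(J)\subset\operatorname{int}J,\qquad J\cup\Phi_1(J)\cup\Phi_2(J)\subset(2,\tfrac52).\tag{5}$$

We shall add two large eigenvalues that produce exactly these interruptions.

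Let $t$ be a large parameter. Assume that $\lambda_1,\lambda_2,\lambda_3,\lambda_4$ have relative distance less than $1/t$ from

$$-1,\quad 7,\quad t^5,\quad t^{23},\tag{6}$$

respectively, and that $\lambda_i\in(1,2)$ for $i\ge5$. For a vector $g$, write

$$N=\|(g^{(1)},g^{(2)})\|,\quad r=|g^{(1)}/g^{(2)}|,\quad X=|g^{(3)}|,\quad Y=|g^{(4)}|.$$

For integers $p,q$, we say that $g$ is *$K$-close to $(p,q)$* if

$$\tfrac13\le r\le\tfrac52,\qquad \frac{X}{Nt^p},\ \frac{Y}{Nt^q}\in\Big[\frac1K,K\Big],\qquad \|(g^{(5)},\dots,g^{(n)})\|\le\frac3t|g^{(1)}|.$$

The symbols $o(1)$ and $\sim$ refer to $t\to\infty$ with $K$ fixed, uniformly in all other data. We write $u\asymp v$ if, for large $t$, the ratio $u/v$ lies between two positive constants that depend only on $K$. Only finitely many pairs $(p,q)$ will occur.

Put $u^+=\max(u,0)$, $u^-=\max(-u,0)$, $\psi(u)=-2u-u^-$ and $d=q-p^+$. We define a map $E$ on three types of pairs.

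| Type | Conditions | $E(p,q)$ |
|---|---|---|
| I | $p<-5$, $q<-23$ | $(5,\ 23)$ |
| II | $p>-5$, $q<\min(p,0)-18$ | $(\psi(p),\ 18+p^-)$ |
| III | $q+23>\max(0,p+5)$, $d\ne-18$ | $((d^--18)^+,\ \psi(d))$ |

**Lemma 2.1** *Let $g$ be $K$-close to a pair of one of these types. Put $a=\|g\|/\|Ag\|$ and $(e,e')=E(p,q)$. For large $t$ we have $g^TAg>0$ and*

$$|1-a\lambda_3|\asymp t^{e},\qquad |1-a\lambda_4|\asymp t^{e'}.$$

*Further, $a=\beta(r)+o(1)$ for type I, and $a=o(1)$ for types II and III.*

*Proof.* Since $r^2\le25/4<7$, the first two components together contribute positively to $g^TAg$. The remaining eigenvalues are positive, so $g^TAg>0$.

For type I, the first two components dominate both $\|g\|$ and $\|Ag\|$, and all claims follow.

For the other types we use the identity

$$|1-a\lambda_i|=\frac{\big|\sum_j(\lambda_j^2-\lambda_i^2)(g^{(j)})^2\big|}{(1+a\lambda_i)\|Ag\|^2},\qquad i=3,4.\tag{7}$$

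For type II we have $\|g\|^2\sim N^2+X^2$ and $\|Ag\|\sim t^5X$. Thus $a\asymp t^{p^--5}=o(1)$ and $a\lambda_4\asymp t^{18+p^-}$. In (7) with $i=3$, the term $j=4$ is negligible because $q<-18$. Hence

$$a\lambda_3\sim\frac{\sqrt{N^2+X^2}}X\asymp t^{p^-},\qquad |1-a\lambda_3|\sim\frac{N^2}{(1+a\lambda_3)X^2}\asymp t^{\psi(p)}.\tag{8}$$

For type III we have $\|Ag\|\sim t^{23}Y$, and (7) with $i=4$ gives

$$a\lambda_4\sim\frac{\sqrt{N^2+X^2+Y^2}}Y\asymp t^{d^-},\qquad |1-a\lambda_4|\sim\frac{N^2+X^2}{(1+a\lambda_4)Y^2}\asymp t^{\psi(d)}.\tag{9}$$

Here $d^-<23$, so $a=o(1)$. Finally, $a\lambda_3\asymp t^{d^--18}$ tends either to zero or to infinity. This gives the estimate for $|1-a\lambda_3|$. □

### 2.2 Divergence of Method (4)

By Lemma 2.1, the exponents of successive gradients obey

$$P_{j+1}=P_j+E(P_{j-1}).\tag{10}$$

Table 1 lists a solution of (10) of period 40. Each line can be checked by one addition.

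**Table 1** A periodic solution of (10), with $P_{j+40}=P_j$

| $j$ | $P_j$ | Type | $E(P_j)$ | $j$ | $P_j$ | Type | $E(P_j)$ |
|---|---|---|---|---|---|---|---|
| 0 | (−2, −28) | II | (2, 20) | 20 | (2, −25) | II | (−4, 18) |
| 1 | (3, −5) | III | (0, 8) | 21 | (2, −7) | III | (0, 9) |
| 2 | (5, 15) | III | (0, −20) | 22 | (−2, 11) | III | (0, −22) |
| 3 | (5, 23) | III | (0, −36) | 23 | (−2, 20) | III | (0, −40) |
| 4 | (5, 3) | III | (0, 2) | 24 | (−2, −2) | III | (0, 2) |
| 5 | (5, −33) | II | (−10, 18) | 25 | (−2, −42) | II | (2, 20) |
| 6 | (5, −31) | II | (−10, 18) | 26 | (−2, −40) | II | (2, 20) |
| 7 | (−5, −13) | III | (0, 13) | 27 | (0, −20) | II | (0, 18) |
| 8 | (−15, 5) | III | (0, −10) | 28 | (2, 0) | III | (0, 2) |
| 9 | (−15, 18) | III | (0, −36) | 29 | (2, 18) | III | (0, −32) |
| 10 | (−15, 8) | III | (0, −16) | 30 | (2, 20) | III | (0, −36) |
| 11 | (−15, −28) | I | (5, 23) | 31 | (2, −12) | III | (0, 14) |
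| 12 | (−15, −44) | I | (5, 23) | 32 | (2, −48) | II | (−4, 18) |
| 13 | (−10, −21) | III | (3, 21) | 33 | (2, −34) | II | (−4, 18) |
| 14 | (−5, 2) | III | (0, −4) | 34 | (−2, −16) | III | (0, 16) |
| 15 | (−2, 23) | III | (0, −46) | 35 | (−6, 2) | III | (0, −4) |
| 16 | (−2, 19) | III | (0, −38) | 36 | (−6, 18) | III | (0, −36) |
| 17 | (−2, −27) | II | (2, 20) | 37 | (−6, 14) | III | (0, −28) |
| 18 | (−2, −65) | II | (2, 20) | 38 | (−6, −22) | III | (4, 22) |
| 19 | (0, −45) | II | (0, 18) | 39 | (−6, −50) | I | (5, 23) |

Call an index $k$ a *$K$-entry* if $g_k$ is $K$-close to $P_0$, $\alpha_k\in[\frac16,\frac12]$ and $r_{k+1}\in J$. The next lemma shows that the constant $K$ does not deteriorate from one period to the next.

**Lemma 2.2** *There is an absolute constant $K_1$ with the following property. Let $K\ge K_1$, and let $t$ be sufficiently large in terms of $K$. If $k$ is a $K$-entry of method (4), then so is $k+40$. Further, $g_j^TAg_j>0$ for $k\le j<k+40$, and $|g_{k+41}^{(1)}|\ge2|g_{k+1}^{(1)}|$.*

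*Proof.* Shift the indices so that $k=0$. Since $\alpha_0\asymp1$, the vector $g_1$ is close to $P_1$. We claim that $g_j$ is close to $P_j$ for all $j\le40$, with constants depending only on $K$.

Suppose that this holds up to index $j$. By Lemma 2.1, $\alpha_j=\|g_{j-1}\|/\|Ag_{j-1}\|$ and $0<\alpha_j\le\frac12$. So $|g^{(1)}|$ does not decrease, and the components with $i\ge5$ do not increase in modulus.

Type I occurs only in lines 11, 12 and 39. Hence $\alpha_j=o(1)$ unless $j\in\{12,13,40\}$. Up to errors $o(1)$, we obtain successively

$$\begin{aligned}&r_j=r_1\quad(j\le12),&&\alpha_{12}=\alpha_{13}=\beta(r_1),\qquad r_{13}=\Phi_1(r_1),\\&r_j=\Phi_2(r_1)\quad(14\le j\le40),&&\alpha_{40}=\beta(\Phi_2(r_1)),\qquad r_{41}=\Phi(r_1).\end{aligned}$$

By (5), these ratios stay in $(2,\frac52)$. In particular, $N_{j+1}/N_j$ lies between absolute positive constants. Lemma 2.1 and (10) now show that $g_{j+1}$ is close to $P_{j+1}$, which proves the claim.

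We also get $r_{41}\in J$ and $\alpha_{40}\in[\frac16,\frac12]$. Since $\beta(2)>0.307$, each of the steps $12$, $13$ and $40$ multiplies $|g^{(1)}|$ by at least $1.3$, and $1.3^3>2$.

It remains to bound the closeness constant of $g_{40}$ independently of $K$. We have $X_1\sim\alpha_0t^5X_0$. By (8), $\alpha_1\lambda_3\sim N_0/X_0$. The steps $2,\dots,5$ multiply the third component by $1+o(1)$. Hence

$$X_2\sim X_3\sim\dots\sim X_6\sim Z:=\alpha_0N_0t^5.$$

By (9), $\alpha_2\lambda_4\sim X_1/Y_1$, so that

$$Y_3\sim Y_1\cdot\frac{t^{18}N_0}{X_0}\cdot\frac{X_1}{Y_1}\sim t^{18}Z.$$

Applying (9) to $g_3$ and $g_4$, and (8) to $g_5$, we find

$$Y_6\sim Y_4\cdot\frac{Z^2}{2Y_3^2}\cdot\frac Z{Y_4}\sim\frac{Z}{2t^{36}},\qquad X_7\sim\frac{N_1^2}{2Z},\qquad Y_7\sim t^{18}Y_6 .$$

The values $X_0$ and $Y_0$ have cancelled. Moreover, $\alpha_0$ and $N_1/N_0$ lie between absolute positive constants, and $N_6\sim N_7\sim N_1$. So for large $t$, the vectors $g_6$ and $g_7$ are close to $P_6$ and $P_7$ with an absolute constant. Restarting the induction from these two vectors shows that $g_{40}$ is $K_1$-close to $P_0$, with $K_1$ absolute. □

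**Theorem 2.3** *For each $n\ge4$ there is a nonempty open set of triples $(A,b,x_1)$, with $A$ symmetric and nonsingular, on which method (4) is well defined for all $k$ and satisfies*

$$s_k^Ty_k>0,\qquad\|g_k\|\ge c\,2^{k/40}\qquad(k\ge1),$$

*where $c>0$ depends on the triple.*

*Proof.* The continuous function $h(r)/r$ equals $3$ at $r=1$ and is less than $1$ at $r=2$. So there is an open interval $J_0\subset(1,2)$ that it maps into a compact subset of $\operatorname{int}J$. Take $A$ as in (6), and take $g_1$ with

$$r_1\in J_0,\qquad \frac{X_1}{N_1t^{-7}},\ \frac{Y_1}{N_1t^{-51}}\in(\tfrac12,2),\qquad\|(g_1^{(5)},\dots,g_1^{(n)})\|<\frac{|g_1^{(1)}|}t.$$

The eigenvalues $\lambda_1,\dots,\lambda_4$ are simple and separated from the others. Hence these conditions define a nonempty open set of triples.

The steepest descent stepsize is $\alpha_1=(1+r_1^2)/(7-r_1^2)+o(1)$, and the leading term lies in $(\frac13,\frac53)$. It gives $r_2=1/r_1+o(1)$, and $g_2$ is close to $(-7,-51)+(5,23)=P_0$ with an absolute constant. The pair $(-7,-51)$ is of type I. Therefore $\alpha_2=\beta(r_1)+o(1)\in[\frac16,\frac12]$ and $r_3=h(r_1)/r_1+o(1)\in J$.

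Thus $2$ is a $K$-entry for some absolute $K\ge K_1$. Fix $t$ large enough for this $K$, and apply Lemma 2.2 repeatedly. All stepsizes are positive, $s_k^Ty_k=\alpha_k^2g_k^TAg_k>0$, and $|g_k^{(1)}|$ is nondecreasing and at least doubles in each period. □

### 2.3 Some Discussions

On the set just constructed, the iteration never detects that $A$ is indefinite. The theorem therefore applies, with the same first step, to every rule that has modulus (3) and takes a negative step only after it has seen a pair with $s^Ty\le0$. This is so however much history the rule uses. A sign rule that always converges must sometimes act against all the curvature signs it has observed.

The condition number in (6) is about $t^{23}$, so the theorem does not conflict with the good results reported in [4]. It does not decide whether open sets of divergence exist for moderate $\kappa$ or for $n\le3$.

## 3 Two Convergent Variants

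### 3.1 Balancing the Signs

Since $\log|1-u|=-u-u^2/2-\cdots$, short steps reduce a component of either sign once their first-order terms cancel. Shugart and Altschuler [13] exploit such a cancellation with prescribed stepsizes for min-max problems. Here the moduli are dictated by (3), and we enforce the cancellation on each dyadic scale.

Keep numbers $T_i$, $i\in\mathbb Z$, all initially zero. For $k\ge2$, let $i$ be such that $2^i\le a_k<2^{i+1}$, and let $\hat\alpha_k$ be the stepsize (4). Set

$$\alpha_k=\begin{cases}\hat\alpha_k,&\text{if }|T_i+\hat\alpha_k|\le2^{i+1},\\-\hat\alpha_k,&\text{otherwise},\end{cases}\qquad T_i\leftarrow T_i+\alpha_k.\tag{11}$$

At most $2+\log_2\kappa$ of the $T_i$ are ever used. In the second case of (11), $T_i$ and $\hat\alpha_k$ have the same sign. Hence $|T_i|\le2^{i+1}$ holds at all times. For any run of consecutive indices $k\ge2$ with $|\alpha_k|\le H$, it follows that

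$$\Big|\sum\alpha_k\Big|\le\sum_{2^i\le H}2^{i+2}\le8H.\tag{12}$$

**Theorem 3.1** *Let $A$ be symmetric and nonsingular, let $x_1$ be arbitrary, and let $0<|\alpha_1|\le1/\mu$ (for example, $\alpha_1=\|g_1\|/\|Ag_1\|$). Then method (11) satisfies*

$$\|g_k\|\le(e^{13}\kappa^2)^{1+11\log\kappa}\exp\Big(-\frac{k-1}{5\kappa^2}\Big)\|g_1\|.$$

*Proof.* We follow the induction over the spectrum in [6, 11]. First, note that

$$\log|1-u|\le-u-u^2/5\qquad(|u|\le6/5).\tag{13}$$

For $u<1$, the derivative of the left side minus the right side has the sign of $-u$. For $1\le u\le6/5$, it suffices that $\log\frac15<-1.488$.

Put $\rho=\exp(-1/(5\kappa^2))$ and $b_j=1.1^j\mu$. Let $W_j(k)$ be the norm of the part of $g_k$ with $|\lambda|<b_j$. Let $w_j(k)$ be the norm of the part with $b_j\le|\lambda|<b_{j+1}$. We show that

$$W_j(k)\le C_j\rho^{k-1}\|g_1\|,\qquad C_j=(e^{13}\kappa^2)^j.$$

This is trivial for $j=0$. Assume that it holds for $j$.

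Call an index $i$ *good* if $w_j(i)\ge3W_j(i)$. For such $i$ we have $\|Ag_i\|\ge3b_j\|g_i\|/\sqrt{10}$. Hence $|\alpha_{i+1}\lambda|\le6/5$ whenever $b_j\le|\lambda|<b_{j+1}$.

Given $k\ge2$, let $\nu$ be the last index in $[1,k-2]$ that is not good, with $\nu=0$ if there is none. Apply (12) and (13) to the steps $\nu+2,\dots,k-1$. Since $|\alpha_i\lambda|\ge1/\kappa$ for these steps,

$$w_j(k)\le e^{48/5}\rho^{k-\nu-2}w_j(\nu+2).$$

One step multiplies a component by at most $2\kappa$ in modulus. So $w_j(\nu+2)\le12\kappa^2W_j(\nu)$ if $\nu\ge1$, and $w_j(2)\le2\kappa\|g_1\|$. In both cases

$$w_j(k)\le12e^{10}\kappa^2C_j\rho^{k-1}\|g_1\|,$$

and this also holds for $k=1$. Adding $W_j(k)$ completes the induction. Finally, $\|g_k\|=W_j(k)$ for some $j\le1+11\log\kappa$. □

### 3.2 A Cyclic Variant of Method (4)

We turn to the question of efficiency. Fix a tolerance $\delta\in(0,\frac1{20}]$. As in the cyclic BB method [5], the stepsize $\alpha$ is kept constant during a cycle. Let $g$ be the gradient at the start of the cycle. Let $\hat s_j$ and $\hat y_j$ be the $j$th forward differences of the iterates and of the gradients, taken at the start of the cycle. They are available after $j$ steps, and

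$$\hat s_j=-\alpha(-\alpha A)^{j-1}g,\qquad\hat y_j=A\hat s_j,\qquad\hat a_j:=\frac{\|\hat s_j\|}{\|\hat y_j\|}=\frac{\|A^{j-1}g\|}{\|A^jg\|}.$$

For $j=1$ this is the usual pair. Delayed quotients with higher powers of $A$ appear in Friedlander et al. [7]. We choose the power adaptively.

**Method C.** End the cycle after $j+1$ steps, where $j\ge1$ is the first index with

$$\hat a_j^2\le(1+\delta^2)\,\hat a_{j+1}^2.\tag{14}$$

In the next cycle use the stepsize $\operatorname{sign}(\hat s_j^T\hat y_j)\,\hat a_j$. To obtain the first stepsize, run one trial cycle from $x_1$ with any $\alpha\ne0$, and then return to $x_1$.

Each step uses one gradient. For $\theta\neq0$, let $I(\theta)=[\theta-\delta|\theta|,\theta+\delta|\theta|]$, and let $Q(\theta)$ be the spectral projector of $A$ for this interval.

**Lemma 3.2** *Every cycle has at most $\ell=2+3\delta^{-2}\log\kappa$ steps. If a cycle starts from $g$ and produces the stepsize $1/\theta$, then*

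$$\|Q(\theta)g\|\ge\tfrac13\kappa^{-\ell}\|g\|.$$

*Proof.* All $\hat a_j$ lie in $[1/L,1/\mu]$. If (14) fails $j-1$ times, then $(1+\delta^2)^{j-1}\le\kappa^2$. This gives the bound on the length.

Let $j$ be the accepted index, $v=\hat s_j/\|\hat s_j\|$ and $Q=Q(\theta)$. Then $\|Av\|=|\theta|$ and $\theta v^TAv\ge0$. So $w=(A+\theta I)v$ satisfies $\|w\|^2\ge2\theta^2$. By (14),

$$\|(A-\theta I)w\|^2=\|A^2v\|^2-\theta^4\le\delta^2\theta^4.$$

Hence $\|w-Qw\|\le|\theta|$, and so $\|Qw\|\ge|\theta|$. Since $\|Qw\|\le(2+\delta)|\theta|\,\|Qv\|$, we get $\|Qv\|\ge\frac13$. Finally,

$$L^{j-1}\|Qg\|\ge\|QA^{j-1}g\|\ge\tfrac13\|A^{j-1}g\|\ge\tfrac13\mu^{j-1}\|g\|.\qquad\square$$

### 3.3 Comparison with the Best Residual Polynomial

Lemma 3.2 says that each inverse stepsize is near an eigenvalue whose component was recently large. The next lemma shows that this property alone suffices. Its proof traces reference points backwards in time, an idea used for Leja points by Andrievskii and Nazarov [1]. The weighted average of two logarithmic components in it is related to the endpoint function of Yang and Yuan [14].

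Write $\theta_k=1/\alpha_k$ and $p_k(z)=\prod_{i=1}^k(1-z/\theta_i)$.

**Lemma 3.3** *Let $0<\delta\le\frac1{20}$, $0<\tau\le1$ and $m\ge1$. Suppose that for each step $k$ of (2) there is an index $\nu=\nu(k)$, with $1\le\nu\le k$ and $k+1-\nu\le m$, such that*

$$\|Q(\theta_k)g_\nu\|\ge\tau\|g_\nu\|>0.$$

*Let $z\in\mathbb C$ satisfy $|z-\lambda_i|\ge15\delta|\lambda_i|$ for all $i$. Then, for all $k$,*

$$\|g_{k+1}\|\le C\,|p_k(z)|\,\|g_1\|,\qquad C=\big(\tau^{-1}(\kappa/\delta)^m\big)^{4+\delta^{-1}\log\kappa}.\tag{15}$$

*Proof.* We may assume that the final gradient is nonzero. Each $I(\theta_k)$ contains an eigenvalue, so

$$|z-\theta_k|\ge\big(15(1-\delta)-1\big)\delta|\theta_k|\ge13\delta|\theta_k|,\qquad|1-\lambda_i/\theta_k|\le3\kappa.\tag{16}$$

*Markers.* The marker of step $k$ consists of the interval $I(\theta_k)$ and the probability vector

$$\sigma_i=(g_\nu^{(i)})^2/\|Q(\theta_k)g_\nu\|^2\quad\text{if }\lambda_i\in I(\theta_k),\qquad\sigma_i=0\quad\text{otherwise},$$

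where $\nu=\nu(k)$. Its *mean* is $\sum\sigma_i\lambda_i$. Its *level* at a time $j\le\nu$ is the finite number

$$u_j=\sum_{\sigma_i>0}\sigma_i\log\frac{|g_j^{(i)}|}{\sqrt{\sigma_i}}.$$

Jensen's inequality, the recurrence (2) and the hypothesis give, respectively,

$$u_j\le\log\|g_j\|,\qquad u_{j+1}-u_j=\sum\sigma_i\log|1-\lambda_i/\theta_j|,\qquad u_\nu\ge\log(\tau\|g_\nu\|).\tag{17}$$

Let $\xi=\operatorname{Re}z$. We move backwards from the final time, starting with no markers. We hold at most one *left* marker, with mean $\le\xi$, and at most one *right* marker, with mean $>\xi$. A single marker has weight one. Two markers receive the convex weights for which the average of their means is $\xi$.

Let $U_j$ be the weighted average of the levels, and put $U_j=\log\|g_j\|$ when there is no marker. The *gap* $G$ is the set of real numbers that lie to the right of the left interval and to the left of the right interval. An absent marker imposes no restriction. At time $j+1$ we examine $\theta=\theta_j$ and distinguish two cases.

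*Case 1: $I(\theta)\not\subset G$.* We keep the markers, move to time $j$, and claim that

$$U_{j+1}\le U_j+\log|1-z/\theta|.\tag{18}$$

By (17), we must show that the weighted average $S$ of the sums $\sum\sigma_i\log|\lambda_i-\theta|$ is at most $\log|z-\theta|$.

Put $D=\frac{13}4\delta|\theta|$, so that $|z-\theta|\ge4D$ by (16). Call a marker *near* if its interval meets $I(\theta)$. Every point of such an interval is within $\delta|\theta|(3+\delta)/(1-\delta)\le D$ of $\theta$. The interval of any other marker lies on one side of $\theta$. By concavity, its sum is then at most the logarithm of the distance from its mean to $\theta$.

If all markers are near, then $S\le\log D$, and (18) holds.

If none is near, then $I(\theta)$ lies to the left of the left interval or to the right of the right interval. All means are then on the same side of $\theta$ as $\xi$, and their weighted average is no farther from $\theta$ than $\xi$ is. Concavity gives $S\le\log|\xi-\theta|$.

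Otherwise there are two markers, and exactly one is near. Let the other have weight $w$, and let its mean be at distance $R$ from $\theta$. With $\zeta=(R/D)^w$, we have

$$e^S\le\zeta D,\qquad|z-\theta|\ge|\xi-\theta|\ge wR-(1-w)D.$$

If $\zeta\le4$, we are done. If $\zeta>4$, consider the convex function $s\mapsto\zeta^s+1-s(\zeta+1)$. At $s=1$ it vanishes and has derivative $\zeta\log\zeta-\zeta-1>0$. It is therefore nonnegative at $s=1/w$, which says that $wR-(1-w)D\ge\zeta D$. This proves (18).

*Case 2: $I(\theta)\subset G$.* We move to time $\nu=\nu(j)$. For the old markers, or if there are none, (16) gives

$$U_{j+1}\le U_\nu+(j+1-\nu)\log(3\kappa)\le U_\nu+\sum_{i=\nu}^j\log|1-z/\theta_i|+m\log(\kappa/\delta).$$

Now install the marker of step $j$ as the left or the right marker, according to its mean, and discard any previous marker on that side. The new mean lies in $G$, so it is closer to $\xi$ than the discarded one. Hence the weight of the retained marker, if there is one, does not increase.

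By (17), all the deficits $\log\|g_\nu\|-u_\nu$ are nonnegative, and that of the new marker is at most $\log(1/\tau)$. The new average $U'_\nu$ thus satisfies $U_\nu\le U'_\nu+\log(1/\tau)$.

*Counting.* After Case 2, the new gap is contained in $G\setminus I(\theta)$. So the intervals that occur in Case 2 are pairwise disjoint. Each contains an eigenvalue and has logarithmic length at least $2\delta$. There are therefore at most $2+(\log\kappa)/(2\delta)$ of them on each half-line.

Summing the inequalities of both cases down to time 1, where $U_1\le\log\|g_1\|$, proves (15). □

Let $\Lambda$ be the spectrum of $A$, and define

$$\Lambda_\Delta=\bigcup_{\lambda\in\Lambda}\{z\in\mathbb C:|z-\lambda|\le\Delta|\lambda|\},\qquad\mathcal E_k(\Omega)=\min_{\deg P\le k,\ P(0)=1}\ \max_{z\in\Omega}|P(z)|.$$

The sharp worst-case bound for MINRES is $\|g_{k+1}\|\le\mathcal E_k(\Lambda)\|g_1\|$; see [9, Chap. 3].

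**Theorem 3.4** *Let $A$ be symmetric and nonsingular, let $x_1$ be arbitrary, and let $0<\delta\le\frac1{20}$. Then Method C satisfies, for all $k$,*

$$\|g_{k+1}\|\le C\,\mathcal E_k(\Lambda_{15\delta})\,\|g_1\|,\qquad\log C=O\big(\delta^{-3}\log^2(2\kappa)\log(\kappa/\delta)\big),$$

*where the implied constant is absolute.*

*Proof.* Let $\nu(k)$ be the start of the preceding cycle, and let $\nu(k)=1$ in the first cycle. By Lemma 3.2, the hypothesis of Lemma 3.3 holds with $m=2\ell$ and $\tau=\kappa^{-\ell}/3$. This gives the stated size of $C$.

Let $P$ attain $\mathcal E_k(\Lambda_{15\delta})$. The polynomial $p_k$ has degree $k$, and all its zeros are interior to $\Lambda_{15\delta}$. Hence $P/p_k$ is holomorphic on the complement of this set, including infinity, and continuous up to the boundary. It equals $1$ at the origin, which lies in the complement. By the maximum principle, there is a boundary point $z$ with $|p_k(z)|\le|P(z)|$. Apply (15) at this point. □

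**Corollary 3.5** *If in addition $\delta\le\frac1{150}$, then, with the same $C$,*

$$\frac{\|g_{k+1}\|}{\|g_1\|}\le\begin{cases}C\exp\big(-k\,(2\kappa)^{-1-90\delta}\big)&\text{in all cases},\\[2pt]C\exp\big(-2k\,(4\kappa)^{-1/2-15\delta}\big)&\text{if }A\text{ is definite}.\end{cases}$$

*In particular, let $\delta=1/(150\log(e\kappa))$, or let $\delta$ be smaller by a bounded factor. Then $\|g_k\|\le\varepsilon\|g_1\|$ holds after*

$$O\big(\kappa\,(\log^6(e\kappa)+\log\varepsilon^{-1})\big)$$

*steps. For definite $A$, the leading factor $\kappa$ can be replaced by $\sqrt\kappa$.*

*Proof.* Put $\Delta=15\delta\le\frac1{10}$, and first let $A$ be positive definite. For $z\in\Lambda_\Delta$ we have $|\arg(z-\mu/2)|\le\arcsin2\Delta$ and $|\arg(2L-z)|\le\arcsin\Delta$. So $\Lambda_\Delta$ is contained in the closed lens

$$\Omega=\Big\{z:\Big|\arg\frac{z-\mu/2}{2L-z}\Big|\le\frac{3\pi\Delta}2\Big\}.$$

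The exterior of $\Omega$ is mapped conformally onto the exterior of the unit disc, with infinity fixed, by

$$\Psi=\frac{1+\omega}{1-\omega},\qquad\omega(z)=\Big(\frac{z-\mu/2}{z-2L}\Big)^{1/(2-3\Delta)}.$$

The maximum principle for $\Psi^k/p_k$ gives a point $z\in\partial\Omega$ with

$$|p_k(z)|\le\Psi(0)^{-k}\le e^{-2k\omega(0)},\qquad\omega(0)=(4\kappa)^{-1/(2-3\Delta)}.$$

This point is admissible in Lemma 3.3, and $1/(2-3\Delta)\le\frac12+\Delta$. The negative definite case follows by reflection.

In general, $z\in\Lambda_\Delta$ implies $|z^2-\lambda^2|\le\frac73\Delta\lambda^2$ for some $\lambda\in\Lambda$. Form $\Omega$ and $\Psi$ with $\mu^2$, $L^2$ and $\frac73\Delta$ in place of $\mu$, $L$ and $\Delta$. Apply the maximum principle to $\Psi(z^2)^k/p_k(z)^2$ on $\{z:z^2\notin\Omega\}\cup\{\infty\}$. This gives an admissible point $z$ with

$$|p_k(z)|\le\exp\big(-k(2\kappa)^{-2/(2-7\Delta)}\big),$$

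and $2/(2-7\Delta)\le1+6\Delta$.

For the stated choice of $\delta$, the quantity $\kappa^{90\delta}$ is bounded and $\log C=O(\log^6(e\kappa))$. The trial cycle adds at most $\ell$ steps. □

### 3.4 Some Discussions

In large dimension, every Krylov method needs of order $\kappa\log\varepsilon^{-1}$ steps in the worst indefinite case, and $\sqrt\kappa\log\varepsilon^{-1}$ steps in the worst definite case [9]. Corollary 3.5 is therefore optimal up to logarithms. With a fixed $\delta$, Method C needs no spectral information at all, at the price of the slightly larger exponents.

Theorem 3.4 says more than the corollary, since it also benefits from gaps and clusters in the spectrum. Its form resembles Greenbaum's description of Krylov methods in finite precision [8], where the eigenvalues are likewise replaced by small neighbourhoods.

The choice of formula (4) matters in Lemma 3.2. For $A=\operatorname{diag}(1,-1)$ and $g=(1,1)^T$, the test (14) holds at once and $\hat s_1^T\hat y_1=0$. The long BB stepsize is then undefined and the short one is zero, whereas (4) returns an exact inverse eigenvalue.

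Method C must store the difference table of the current cycle. High-order differences are sensitive to rounding, and the constant $C$ allows large transient growth. We have not optimized the constants, and we make no claim about floating-point performance.

## 4 Concluding Remarks

We have shown that the signed stepsize of Dai, Al-Baali and Yang does not converge for general symmetric systems. For $n\ge4$, the failure persists under all small perturbations of the matrix, the right-hand side and the starting point. Balancing the signs restores convergence from every starting point. Applying the same formula cyclically to higher differences gives, with a suitable tolerance, the Krylov complexity up to logarithms.

Three questions remain. The first is to find the smallest dimension and condition number for which method (4) diverges on an open set. The second is whether a choice of signs alone can improve the order $\kappa^2$ in Theorem 3.1. The third, raised in [4] and not treated here, is the use of these stepsizes for nonlinear systems.
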